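# Minmax regret p-center on trees with uncertain edge lengths: a quasi-polynomial algorithm, tight under ETH, when every node is a site

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted vertex $p$-center problem asks for $p$ sites of a network that minimize the largest weighted distance from a node to its nearest chosen site. In its two-stage robust version, demands and edge lengths lie in intervals, nodes are allocated after the data are observed, and the maximum regret is minimized. On trees, polynomial algorithms are known when the lengths are certain or when $p=1$. We determine the complexity of the general case on trees. When every node is a site, we solve an instance with $n$ nodes and $N$ bits in time $n^{O(\log 2p)}N^{O(1)}$. Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $f(p)N^{o(\log p)}$ for a computable $f$, even if the demands are certain. Under ETH, this problem is therefore neither polynomial nor NP-hard. In the same setting we give an approximation scheme whose error is an arbitrarily small fraction of the optimal radius of each scenario, plus an arbitrarily small constant. When only some nodes are sites, we prove that the problem is strongly NP-hard on trees.

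**Keywords:** discrete location; $p$-center problem; minmax regret; trees; quasi-polynomial algorithm; Exponential Time Hypothesis

## 1 Introduction

The $p$-center problem is a standard model for placing emergency facilities, since it measures a solution by the service given to the worst-served node. Such facilities are placed before the demands and the state of the roads are known. A common response is to give each parameter an interval and to minimize the maximum *regret*, which is the excess of the radius obtained over the best radius in hindsight.

[Duran-Mateluna et al., 2023] study the two-stage form of this problem, in which each node uses its nearest center once the scenario is known. They allow $p>1$, uncertain demands and uncertain travel times. Their exact algorithms rest on the fact that every solution has a worst case in an explicit list of one scenario per node. In their model, each node–site travel time varies independently of the others.

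We consider the network version, in which the intervals belong to the edges, so that a slow road delays every trip that uses it. An adversary who lengthens a road to hurt the chosen centers may then also hurt the solution that is best in hindsight. On general networks, this makes even the single-facility problem strongly NP-hard ([Averbakh, 2003]). On trees, the problem is polynomial for certain lengths ([Averbakh and Berman, 1997]) and for a single center ([Averbakh and Berman, 2000]). We know of no earlier complexity result for the common generalization of these two cases.

### 1.1 Contribution and Outline

We settle this case for centers located at nodes. Let the tree have $n$ nodes and let the instance have $N$ bits.

When every node is a site, we give an exact algorithm with running time $n^{O(\log 2p)}N^{O(1)}$ (Theorem 2). The logarithmic exponent cannot be improved under ETH, even with certain demands and an extra factor depending on $p$ (Theorem 4). Thus two polynomial location problems combine into one that, under ETH, is neither polynomial nor NP-hard.

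For the same setting, we compute in time polynomial in $N$, $1/\varepsilon$ and $\log(1/\eta)$ a solution whose radius in every scenario $w$ is at most $(1+\varepsilon)Z^*(w)+RC^*+\eta$. Here $Z^*(w)$ is the optimal radius of $w$ and $RC^*$ is the minmax regret (Theorem 3). Finally, the assumption on the sites matters: with a prescribed set of sites, the problem is strongly NP-hard on trees (Theorem 5).

Section 2 reviews earlier results and the techniques we borrow. Section 3 defines the problem and gives the algorithms. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Literature review

### 2.1 Deterministic and robust center problems

[Kariv and Hakimi, 1979] show that the deterministic weighted $p$-center problem is NP-hard on networks and polynomial on trees. [Averbakh and Berman, 1997] reduce the minmax regret problem with interval demands to deterministic $p$-center problems. [Averbakh and Berman, 2000] solve the 1-center problem on a tree with interval demands and lengths, and [Burkard and Dollani, 2002] give a faster algorithm.

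For independent node–site travel times, [Lu, 2013] treats the single-stage problem heuristically, and [Duran-Mateluna et al., 2023] solve the single-stage and two-stage problems by integer programming. Our results concern edge intervals and do not apply to their model. Guarantees that combine a multiple of the scenario optimum with the minmax regret come from [Ganesh et al., 2020]. [Ganesh et al., 2021] obtain them for the $p$-center problem with a known metric and an unknown set of clients.

| Article | Centers | Uncertain data | Result on trees |
|---|---|---|---|
| [Kariv and Hakimi, 1979] | any $p$ | none | polynomial |
| [Averbakh and Berman, 1997] | any $p$ | demands | polynomial |
| [Averbakh and Berman, 2000] | $p=1$ | demands, lengths | polynomial |
| This paper, every node a site | any $p$ | demands, lengths | quasi-polynomial, tight under ETH |
| This paper, prescribed sites | any $p$ | lengths | strongly NP-hard |

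Table 1: Complexity of center problems on trees.

### 2.2 Related techniques

Our treatment of the demands follows [Averbakh and Berman, 1997, 2000]. To pass from evaluation to optimization, we combine the classical greedy method for hitting subtrees of a tree (see [Gavril, 1972]) with the parametric search of [Megiddo, 1979]. [Chen and Golin, 2016] give a related oracle-based method for minmax location on trees.

Our upper bound adapts two ideas from shortest paths: the halving argument of [Gusfield, 1980], and the use of monotonicity to count breakpoints in [Foschini et al., 2014]. The additional difficulty here is that the dynamic program branches, and combines its branches by minima and averages as well as maxima. Our lower bound encodes a combinatorial choice in the residues of one number, as in [Stockmeyer and Meyer, 1973].

## 3 Robust weighted vertex p-center problem on trees

### 3.1 Problem definition

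Let $T=(V,E)$ be a tree with $n\ge2$ nodes, let $U\subseteq V$ be the set of sites, and let $1\le p\le|U|$. A *scenario* $w=(d,t)$ gives each node a demand $d_i\in[d_i^-,d_i^+]$ and each edge a length $t_e\in[t_e^-,t_e^+]$. All bounds are nonnegative rationals, and all length vectors below respect them.

We write $t(i,j)$ for the length of the path between $i$ and $j$, and $t(i,J)=\min_{j\in J}t(i,j)$. A set $J\subseteq U$ is *feasible* if $1\le|J|\le p$. Requiring $|J|=p$ would change no optimal value. For any nonempty $J\subseteq V$, let

$$Z(w,J)=\max_{i\in V}d_i\,t(i,J),\qquad Z^*(w)=\min_{Y\text{ feasible}}Z(w,Y),$$

$$RC(J)=\max_w\,\{Z(w,J)-Z^*(w)\}.$$

The problem $(RPCP_T)$ is to find a feasible $J$ of minimum *robustness cost* $RC(J)$, together with this minimum $RC^*$. **Throughout Section 3 we assume $U=V$.** We put $H=\sum_e t_e^+$ and $\bar r=H\max_i d_i^+$, so that no radius exceeds $\bar r$.

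### 3.2 Reducing the number of demand vectors

**Definition 1** For $v\in V$, let $d^v$ give demand $d_v^+$ to $v$ and demand $d_i^-$ to every $i\ne v$. For $r\ge0$, let

$$D_v(J,r)=\max\{t(v,J): Z^*(d^v,t)\le r\}.$$

Pairs $(v,r)$ for which no such $t$ exists are ignored below. Note that $D_v(J,r)$ is nondecreasing in $r$.

**Lemma 1** *Let $J$ be nonempty.*

*(a) For all $v$ and $r$, we have $d_v^+D_v(J,r)-r\le RC(J)$.*

*(b) If $\gamma\ge1$ and $Z(w,J)-\gamma Z^*(w)>0$, then there are $v\in V$ and $r\in[0,\bar r]$ such that $Z(w,J)-\gamma Z^*(w)\le d_v^+D_v(J,r)-\gamma r$.*

**Proof** For (a), use the scenario $(d^v,t)$, where $t$ attains $D_v(J,r)$.

For (b), let $w=(d,t)$, let $v$ attain $Z(w,J)$, and let $Y$ attain $Z^*(w)$. Consider

$$\phi(x)=x\,t(v,J)-\gamma\max\Big\{x\,t(v,Y),\ \max_{i\ne v}d_i^-t(i,Y)\Big\}.$$

We have $\phi(d_v)\ge Z(w,J)-\gamma Z^*(w)>0$. Hence $t(v,J)>\gamma\,t(v,Y)$, and $\phi$ is nondecreasing. With $r=Z((d^v,t),Y)$, we obtain $\phi(d_v)\le\phi(d_v^+)\le d_v^+D_v(J,r)-\gamma r$. □

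For a set of radii $\mathcal R\subseteq[0,\infty)$, define

$$F_v(J)=\max\Big\{0,\ \sup_{r\in\mathcal R}\big(d_v^+D_v(J,r)-r\big)\Big\},\qquad F_{\mathcal R}(J)=\max_{v\in V}F_v(J).$$

For feasible $J$ we have $RC(J)\ge0$. Lemma 1 then gives $F_{\mathcal R}(J)\le RC(J)$, with equality when $\mathcal R=[0,\bar r]$.

### 3.3 Reducing optimization to evaluation

Consider a *test* of the form "$F_{\mathcal R}(J)\le R$" with $R\ge0$, or "$F_{\mathcal R}(J)<R$" with $R>0$. The set $V$ passes every test, and we declare that the empty set fails.

> **Algorithm 1: greedy deletion**
> 1. Root $T$ arbitrarily and set $J\leftarrow V$.
> 2. For each node $z$, children before parents: if $J\setminus\{z\}$ passes the test, set $J\leftarrow J\setminus\{z\}$.
> 3. Return $J$.

**Lemma 2** *Algorithm 1 returns a smallest set that passes the test. A feasible set minimizing $F_{\mathcal R}$ can be found with $O(n^2)$ evaluations of $F_{\mathcal R}$.*

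**Proof** If $v\in J$, then $F_v(J)=0$. Otherwise, let $C$ be the component of $v$ in $T-J$. Every path leaving $C$ enters $J$, so $t(v,J')\ge t(v,J)$ for every $t$ and every nonempty $J'$ disjoint from $C$. Hence

$$J'\cap C=\emptyset\ \Longrightarrow\ F_v(J')\ge F_v(J).\tag{1}$$

Suppose that $z$ is kept when the current set is $J$, and let $C_z$ be the component of $z$ in $T-(J\setminus\{z\})$. We claim that every passing set meets $C_z$. This is clear if $J=\{z\}$. Otherwise, some value $F_v(J\setminus\{z\})$ violates the test. If $v\notin C_z$, then the component of $v$ is disjoint from $J$, and (1) shows that $J$ fails, a contradiction. So $v\in C_z$, and the claim follows from (1).

The parent of $z$, if there is one, is still in $J$ at that step. Thus $z$ is the top node of $C_z$, and it is the only kept node in $C_z$. When two subtrees meet, one contains the top node of the other. The sets $C_z$ are therefore disjoint, which proves the first statement.

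Let $F^*$ be the minimum of $F_{\mathcal R}$ over feasible sets. A number $R\ge0$ satisfies $R\le F^*$ exactly when $R=0$ or Algorithm 1 with the test "$<R$" returns more than $p$ nodes. We can therefore run Algorithm 1 with the test "$\le F^*$" without knowing $F^*$, using one inner run for each of its $n$ tests. □

### 3.4 The worst case for a fixed radius

In Sections 3.4 and 3.5 we fix $J$, $v$ and $d=d^v$. We root $T$ at $v$ and write $T_z$ for the subtree rooted at $z$. Let $H_q=0$ for $q\in J$ and $H_q=H$ otherwise, so that $t(v,J)=\min_q(t(v,q)+H_q)$.

**Definition 2** A *clustering* of a subtree is a partition into connected sets, called clusters, each with a center among its nodes. A vector $t$ *fits* it at radius $r$ if $d_c\,t(c,y)\le r$ whenever $c$ lies in the cluster with center $y$. For $0\le k\le p$, let

$$A_{z,k}(r)=\max\ \min_{q\in T_z}\,(t(z,q)+H_q),$$

where the maximum is over the clusterings of $T_z$ with at most $k$ clusters and the vectors $t$ that fit them. An empty maximum is $-\infty$.

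A shortest-path forest grown from a set of centers gives a clustering. So $Z^*(d,t)\le r$ exactly when $t$ fits a clustering of $T$ with at most $p$ clusters, and $D_v(J,r)=A_{v,p}(r)$.

Some vector fits a clustering exactly when $t^-$ does. For a cluster $K$ with top node $z$ and center $y$ that $t^-$ fits, and for $g\in\mathbb R^K$, let

$$\operatorname{val}(K,y,g)=\max_{t\text{ fits }K}\ \min_{q\in K}\,(t(z,q)+g_q).$$

Let $\partial K$ be the set of nodes outside $K$ whose parent is in $K$. An edge between two clusters can be set to its upper bound, so

$$A_{z,k}(r)=\max\operatorname{val}(K,y,g),\qquad g_q=\min\Big\{H_q,\min_{u\in\partial K\text{ child of }q}\big(t^+_{qu}+A_{u,k_u}(r)\big)\Big\}.\tag{2}$$

The maximum is over such clusters $(K,y)$ with top node $z$, and over integers $k_u$ with $A_{u,k_u}(r)$ finite and $\sum_{u\in\partial K}k_u\le k-1$.

We describe the lengths in $K$ by the distances $b_q=t(y,q)$. Call $b$ *admissible* if $b_y=0$ and $t^-_{qq'}\le b_{q'}-b_q\le t^+_{qq'}$ for each edge $qq'$ of $K$ with $q$ nearer to $y$. Let $m(q)$ be the node at which the path from $q$ reaches the path between $z$ and $y$. Then $t(z,q)=b_z+b_q-2b_{m(q)}$, and $\operatorname{val}(K,y,g)$ is the value of the linear program

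$$\max\big\{\delta+b_z:\ b\text{ admissible},\ \ d_qb_q\le r,\ \ \delta+2b_{m(q)}-b_q\le g_q\ \ (q\in K)\big\}.\tag{3}$$

The next lemma shows that this value involves at most two entries of $g$, however large $K$ is.

**Lemma 3** *One can compute in polynomial time a list $\Lambda$ of $n^{O(1)}$ affine functions of $r$ with the following property. Every program (3) has an optimal solution in which $\delta$, each $b_c$, and the optimal value have the respective forms*

$$g_q+\ell(r),\qquad a(g_q-g_{q'})+\ell(r),\qquad \tfrac12(g_q+g_{q'})+\ell(r).\tag{4}$$

*Here $q,q'\in K$ (possibly equal), $a\in\{\frac12,1\}$ and $\ell\in\Lambda$ are chosen separately for each quantity. Moreover, $\operatorname{val}(K,y,g)$ is continuous in $(g,r)$ wherever it is defined.*

**Proof** For $c,q\in K$, let $o$ be the node common to the three paths joining $y$, $c$ and $q$, and put $\lambda(c,q)=t^+(o,q)-t^-(o,c)$. Every admissible $b$ satisfies

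$$b_c\ge t^-(y,c)\qquad\text{and}\qquad b_q\le b_c+\lambda(c,q).$$

Along an edge $e$ directed away from $y$, the function $\lambda(c,\cdot)$ increases by $t_e^-$ or by $t_e^+$. Also, $\lambda(c,c)=0$ and $\lambda(c,y)=-t^-(y,c)$. Since pointwise minima preserve the edge inequalities, we obtain the following fact.

> Finitely many bounds $b_c\le B$, including $b_y\le0$, have an admissible solution if and only if each of them has $B\ge t^-(y,c)$. In that case, the pointwise minimum of the functions $B+\lambda(c,\cdot)$ is the greatest solution.

Put $\rho_y=0$, and $\rho_c=r/d_c$ for $c\ne y$, with $\rho_c=+\infty$ if $d_c=0$. The greatest admissible vector that satisfies the radius constraints is

$$\beta_q=\min_{c\in K}\,(\rho_c+\lambda(c,q)).$$

Now fix $\delta$. Every solution of (3) has $b_q\le\beta_q$ and $b_q\le b_{m(q)}+t^+(m(q),q)$. It therefore satisfies

$$b_{m(q)}\le B_q(\delta):=\min\Big\{g_q-\delta+t^+(m(q),q),\ \tfrac12(g_q-\delta+\beta_q)\Big\}\qquad(q\in K).\tag{5}$$

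By the fact above, (5) and the radius constraints have an admissible solution exactly when

$$\delta\le\delta^*:=\min_{q\in K}\min\Big\{g_q+t^+(m(q),q)-t^-(y,m(q)),\ \ g_q+\beta_q-2t^-(y,m(q))\Big\}.$$

Their greatest solution is then

$$b_c=\min\Big\{\beta_c,\ \min_{q\in K}\big(B_q(\delta)+\lambda(m(q),c)\big)\Big\}.\tag{6}$$

This vector is feasible for (3). Indeed, $\lambda(m(q),c)=\lambda(m(q),m(c))+t^+(m(c),c)$. So for each $c$, either $b_c=\beta_c$ or $b_c\ge b_{m(c)}+t^+(m(c),c)$. In both cases, $b_{m(c)}\le B_c(\delta)$ gives $\delta+2b_{m(c)}-b_c\le g_c$.

The best objective value for this $\delta$ is thus

$$\min\Big\{\delta+\beta_z,\ \ \min_q\big(g_q+t^+(z,q)\big),\ \ \min_q\big(\tfrac12(\delta+g_q+\beta_q)+t^+(m(q),z)\big)\Big\}.\tag{7}$$

It is nondecreasing in $\delta$, so $\delta^*$ is optimal. Substituting $\delta^*$ in (6) and (7) gives (4) and the continuity. Each function $\ell$ that arises is determined by at most seven nodes and a bounded number of cases. We let $\Lambda$ contain all of these functions. □

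**Lemma 4** *For a given rational $r$, all values $A_{z,k}(r)$ can be computed in polynomial time.*

**Proof** We proceed from the leaves to the root. When $z$ is reached, every $g_q$ in (2) is one of $O(np)$ known numbers. By Lemma 3, we can list a set $\mathcal B$ of $n^{O(1)}$ numbers such that every program (3) arising in (2) has an optimal solution with all entries in $\mathcal B$.

Enumerate $y\in T_z$ and $\delta,b_z\in\mathcal B$. For each triple, we minimize $\sum_uk_u$ over the clusters $K$ containing $z$ and $y$, the admissible vectors $b\in\mathcal B^K$ with this value of $b_z$, and the integers $k_u$. Writing $a_q=\delta+2b_{m(q)}-b_q$, the constraints at $q\in K$ are

$$d_qb_q\le r,\qquad a_q\le H_q,\qquad a_q\le t^+_{qu}+A_{u,k_u}(r)\ \text{ for each child }u\in\partial K\text{ of }q.$$

Give $q$ the label $(b_q,b_{m(q)})\in\mathcal B^2$. Once this label is fixed, each child $u$ of $q$ is handled independently, in one of two ways.

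- It is left out of $K$, at the cost of the least $k_u$ that satisfies its constraint. This is forbidden if $u$ is on the path from $z$ to $y$.
- It is kept, with a label whose first entry satisfies the inequalities of edge $qu$. The second entry is $b_u$ if $u$ is on that path, and $b_{m(q)}$ otherwise.

We also require $b_y=0$. A table indexed by nodes and labels then gives the minimum in polynomial time. By (2) and Lemma 3, $A_{z,k}(r)$ is the largest $\delta+b_z$ for which this minimum is at most $k-1$.

By (4), each value is obtained by averaging two earlier values or constants and adding terms computed directly from the data. The recursion has depth at most $n$, so all numbers have polynomial length. □

### 3.5 Reducing the number of radii

It remains to maximize $d_v^+A_{v,p}(r)-r$ over a continuum of radii. We bound the number of affine pieces of $A_{v,p}$ by studying subtrees from which one branch has been removed.

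**Definition 3** For a proper descendant $u$ of $z$ and $x\in\mathbb R$, let

$$\Phi_{z,u,k}(x,r)=\max\ \min\Big\{t(z,u)+x,\ \min_{q\in T_z\setminus T_u}(t(z,q)+H_q)\Big\},$$

where the maximum is over the clusterings of $T_z\setminus T_u$ with at most $k$ clusters and the vectors that fit them. Define $\Psi_{z,u,k}$ in the same way, but require that the parent of $u$ lie in the cluster of $z$. Put $\Phi_{u,u,k}(x,r)=x$ for all $0\le k\le p$.

These functions are nondecreasing in $x$. We compose them in the variable $x$, at a common $r$, and we discard terms equal to $-\infty$. We use three properties.

- **(P1)** $\Psi_{z,u,k}$ is given by (2) with $u\in\partial K$, with $k_u=0$, and with $x$ in place of $A_{u,k_u}(r)$.
- **(P2)** The clusters and lengths on the two sides of the top node of a cluster can be chosen independently. By monotonicity, cutting an optimal clustering at such a node therefore writes its value as the composition of the optimal values of the two parts, for their numbers of clusters. In particular, for $u\ne z$,
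$$\Phi_{z,u,k}=\max\ \Psi_{z,z',k_1}\circ\Phi_{z',u,k-k_1},\tag{8}$$
where $1\le k_1\le k$ and $z'\neq z$ lies on the path from $z$ to $u$.
- **(P3)** Call $\bar r$ and the numbers $d_c\,t^-(c,y)$, which include $0$, *thresholds*. Between consecutive thresholds, the clusterings that $t^-$ fits do not change. There, by Lemma 3, (2) and (8), each of the functions $A$, $\Phi$ and $\Psi$ is either identically $-\infty$ or finite and continuous.

A function is a *selection* of a list of functions if, at each point, it equals some member of the list. A continuous selection of $s$ affine functions of one variable has at most $s^2$ pieces.

**Lemma 5** *There is a bound $Q=n^{O(1)}$ such that, for every fixed $r$, each finite function $\Phi_{z,u,k}(\cdot,r)$ has at most $Q$ affine pieces.*

**Proof** Fix $r$ and $u$. By (P1) and (4), each finite $\Psi(\cdot,r)$ is a continuous selection of $n^{O(1)}$ affine functions with slopes in $\{0,\frac12,1\}$. Let $\Sigma$ be the set of all breakpoints of these functions $\Psi(\cdot,r)$, so that $|\Sigma|=n^{O(1)}$.

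For each $z'$, $k'$ and $\sigma\in\Sigma$, the set $\{x:\Phi_{z',u,k'}(x,r)=\sigma\}$ is empty or a closed interval, by monotonicity. Mark its finite endpoints. This marks $n^{O(1)}$ points.

Let $X$ be an open interval with no marked point. On $X$, each $\Phi_{z',u,k'}$ is constant or avoids $\Sigma$. In both cases, every $\Psi$ agrees on its image with one affine function of slope $0$, $\frac12$ or $1$. By (8) and induction on $k$, the function $\Phi_{z,u,k}$ is on $X$ a maximum of affine functions with slopes in $\{0,1,\frac12,\dots,2^{-k}\}$. It therefore has at most $p+2$ pieces on $X$. □

**Theorem 1** *The interval $[0,\bar r]$ can be cut at $n^{O(\log 2p)}$ points so that, on each resulting open interval, every $A_{z,k}$ is affine or identically $-\infty$.*

**Proof** All numbers of clusters below are at most $p$. Call an open interval $I$ without thresholds *$k$-simple* if, for all $k'\le k$:

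- each finite $A_{z,k'}$ is affine on $I$;
- each finite $\Phi_{z,u,k'}$ is a selection of at most $Q$ affine functions on $\mathbb R\times I$.

The $O(n^2)$ intervals between consecutive thresholds are $0$-simple. We show that a $k$-simple interval $I$ can be cut into $n^{O(1)}$ intervals that are $(2k+1)$-simple, with an exponent independent of $k$. The theorem then follows after $\lceil\log_2(p+1)\rceil$ rounds. Let $k'\le2k+1$.

*Step 1: a list for $A_{z,k'}$.* Take $r\in I$ and an optimal clustering. Let $(K,y)$ be a lowest cluster whose top node $z'$ has more than $k$ clusters in $T_{z'}$. If there is none, take the cluster of $z$. There are $k_1\le k$ clusters outside $T_{z'}$, and $k_u\le k$ clusters in $T_u$ for each $u\in\partial K$. By (P2),

$$A_{z,k'}(r)=\Phi_{z,z',k_1}\big(\operatorname{val}(K,y,g),\,r\big),$$

with $g$ as in (2). Since $I$ is $k$-simple, each $g_q$ is the value of one of $O(np)$ functions that are affine on $I$. By (4), $A_{z,k'}$ is a selection of $n^{O(1)}$ affine functions on $I$.

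*Step 2: a list for $\Phi_{z,u,k'}$.* Let $u\ne z$, and take $(x,r)\in\mathbb R\times I$ and an optimal clustering. Let $z=z_0,\dots,z_{s-1}$ be the top nodes of the clusters on the path from $z$ to the parent of $u$, and put $z_s=u$. Choose the largest $j<s$ such that at most $k$ clusters lie outside $T_{z_j}$. Then $T_{z_{j+1}}\setminus T_u$ also contains at most $k$ clusters. By (P2), at the point $(x,r)$,

$$\Phi_{z,u,k'}=\Phi_{z,z_j,k_1}\circ\Psi_{z_j,z_{j+1},k_2}\circ\Phi_{z_{j+1},u,k_3},\qquad k_1,k_3\le k,\quad k_2\le2k+1.$$

The two outer functions are selections of $Q$ affine functions. By (P1), (4) and Step 1, the middle one is a selection of $n^{O(1)}$ affine functions. Hence a single list $\mathcal L$ of $n^{O(1)}$ distinct affine functions of $(x,r)$ serves for all $A_{z,k'}$ and $\Phi_{z,u,k'}$.

*Step 3: shortening the lists.* Cut $I$ at each $r$ where two members of $\mathcal L$ with the same coefficient of $x$ agree. Two members with different coefficients of $x$ agree on a line that is the graph of an affine function of $r$. Cut $I$ also at each $r$ where two distinct such lines cross. This makes $n^{O(1)}$ cuts. Let $I'$ be a resulting open interval.

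The candidates for $A_{z,k'}$ are pairwise different at every point of $I'$. By continuity, $A_{z,k'}$ is affine on $I'$.

The lines divide $\mathbb R\times I'$ into bands, each of which extends over all of $I'$. Inside a band no two members of $\mathcal L$ agree, so the continuous function $\Phi_{z,u,k'}$ equals one member throughout the band and on its boundary lines. Fix $r_0\in I'$. The line $r=r_0$ meets every band in an interval of positive length, and distinct members of $\mathcal L$ have distinct restrictions to this line. By Lemma 5, $\Phi_{z,u,k'}$ uses at most $Q$ members of $\mathcal L$. So $I'$ is $(2k+1)$-simple. □

### 3.6 Exact and approximate algorithms

**Theorem 2** *When every node is a site, $(RPCP_T)$ can be solved in time $n^{O(\log 2p)}N^{O(1)}$.*

**Proof** By Lemmas 1 and 2, it suffices to evaluate $F_v(J)$ for $\mathcal R=[0,\bar r]$ within this time. Between consecutive thresholds, we compute all pieces of the functions $A_{z,k}$, from the leaves to the root.

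At node $z$, cut at the breakpoints already found for its proper descendants. On each resulting interval, (2) and (4) show that a finite $A_{z,k}$ is a continuous selection of $n^{O(1)}$ known affine functions. Cut again where two of them cross. One evaluation at the midpoint of each part, by Lemma 4, identifies $A_{z,k}$ on that part. Then merge adjacent parts that carry the same function.

By Theorem 1, each stored function has $n^{O(\log 2p)}$ pieces. Its coefficients have polynomial length, for the reason given in Lemma 4. Finally, the supremum of $d_v^+A_{v,p}(r)-r$ is found from the limits at the ends of the pieces and the values at the thresholds. □

The functions $\Phi$ and $\Psi$ occur only in the analysis and are never computed.

**Theorem 3** *Let every node be a site and let $\varepsilon,\eta\in(0,1]$. In time polynomial in $N$, $1/\varepsilon$ and $\log(1/\eta)$, one can find a feasible $J$ such that*

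$$Z(w,J)\le(1+\varepsilon)Z^*(w)+RC^*+\eta\qquad\text{for every scenario }w.$$

**Proof** Round $\varepsilon$ and $\eta$ down to powers of $\frac12$. Let $\mathcal R$ consist of the numbers $\eta(1+\varepsilon)^j$, $j\ge0$, up to the first one that is at least $\bar r$. Lemmas 2 and 4 give, in the stated time, a feasible $J$ that minimizes $F_{\mathcal R}$. By Lemma 1(a), $F_{\mathcal R}(J)\le RC^*$.

Suppose that $Z(w,J)>(1+\varepsilon)Z^*(w)$, and take $v$ and $r$ from Lemma 1(b) with $\gamma=1+\varepsilon$. The least $r'\in\mathcal R$ with $r'\ge r$ satisfies $r'\le(1+\varepsilon)r+\eta$. Hence

$$Z(w,J)-(1+\varepsilon)Z^*(w)\le d_v^+D_v(J,r')-r'+\eta\le RC^*+\eta.\qquad\square$$

## 4 Lower bounds

ETH states that, for some $c>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{cs})$ ([Impagliazzo and Paturi, 2001]). We use two results on deciding whether a graph with $\nu$ vertices has a clique of size $k$. This problem is W[1]-hard for the parameter $k$ ([Downey and Fellows, 1995]). Under ETH, it has no algorithm with running time $f(k)\nu^{o(k)}$ for a computable $f$ ([Chen et al., 2006]).

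In our reduction, the radius $r$ chosen by the adversary encodes $k$ vertices, and the tree checks that they form a clique.

### 4.1 Gadgets

Fix integers $M\ge1$ and $k\ge2$. Put $L=(7k+1)M$, and write $\xi=r-2M$.

A *gadget* is a rooted tree made of *blocks*, which are paths whose nodes have demand 1, and of leaves called *terminals*. The edges outside the blocks are *links*. Each link has a fixed length of at least $L-M$.

**Definition 4** The gadgets $\Gamma_0^+$ and $\Gamma_0^-$ have height 0. Each has one block with two edges. One end of the block is the root, and the other end has a link of length $L$ to a terminal. In $\Gamma_0^+$ both block edges have the interval $[2M,3M]$. In $\Gamma_0^-$ both have the fixed length $2M$.

Let $\Gamma'$ and $\Gamma''$ have height $h-1$. Let $c\in[0,M]$, and let $S\subseteq[0,M]$ be a nonempty set whose elements are at least 1 apart. The gadget $\Gamma(\Gamma',\Gamma'',S,c)$ has height $h$ and is built as follows.

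- Its top block is a path with nodes $q_1$, then $y_s$ for $s\in S$ in decreasing order, then the root $z$, then $q_2$.
- The two end edges of this path have the interval $[0,3M]$. The others are fixed so that $t(z,y_s)=M+s$.
- A link of length $L-M+c$ joins $q_1$ to the root of a copy of $\Gamma'$. A link of length $L+M+c$ joins $q_2$ to the root of a copy of $\Gamma''$.

The *depth* of a gadget under $t$ is the distance from its root to its nearest terminal. By always descending through $q_2$, we see that a gadget of height $h$ has depth at most $(h+1)(L+6M)$.

Call $t$ *$r$-covered* if every block has a node within distance $r$ of all nodes of that block. The blocks of height 0 have length at least $4M$, so this forces $\xi\ge0$.

**Definition 5** A gadget of height $h$ *realizes* a function $f:[0,\infty)\to\mathbb R$ if, for every $\xi\ge0$, each $r$-covered $t$ gives it depth at most

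$$2M+(h+1)(r+L)+f(\xi),$$

and, for every $\xi\in[0,M]$, some $r$-covered $t$ attains this bound.

The gadget $\Gamma_0^-$ has depth $4M+L$, so it realizes $-\xi$. The gadget $\Gamma_0^+$ has depth at most $2r+L$, with equality when both block edges have length $r$. So it realizes $\xi$.

**Lemma 6** *If $f\ge0$, $\Gamma'$ realizes $-f$ and $\Gamma''$ realizes $f$, then $\Gamma(\Gamma',\Gamma'',S,c)$ realizes $c-\operatorname{dist}(f(\xi),S)$.*

**Proof** Let $t$ be $r$-covered, and put $a_i=t(z,q_i)$. We claim that, for some $s\in S\cup\{-M\}$,

$$a_1\le r+M+s,\qquad a_2\le r-M-s.\tag{9}$$

If $y_s$ covers the top block, this is immediate. If $z$ or $q_2$ covers it, then $a_1,a_2\le r$, and we take $s=-M$. If $q_1$ covers it, then $a_1+a_2\le r$ and $a_1\ge M+\max S$, and we take $s=\max S$.

Adding the links and the bounds for $\Gamma'$ and $\Gamma''$, we find that the depth is at most

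$$2M+(h+1)(r+L)+c+\min\{s-f(\xi),\ f(\xi)-s\}.\tag{10}$$

The two terms of the minimum correspond to $\Gamma'$ and $\Gamma''$. Since $f\ge0$ and $S\subseteq[0,M]$, the choice $s=-M$ is no better than any $s\in S$. This proves the upper bound.

Now let $\xi\in[0,M]$ and $s\in S$. Give the end edges at $q_1$ and $q_2$ the lengths $r+s-\max S$ and $r-M-s$. Both lie in $[0,3M]$. Then $y_s$ covers the block and (9) holds with equality. With lengths that attain the bounds of $\Gamma'$ and $\Gamma''$, the depth equals (10). It remains to choose $s$ nearest to $f(\xi)$. □

### 4.2 Every node is a site

**Theorem 4** *Consider $(RPCP_T)$ when every node is a site and all demands are certain. Deciding whether $RC^*$ is at most a given rational is W[1]-hard for the parameter $p$. Under ETH, it cannot be done in time $f(p)N^{o(\log p)}$ for any computable $f$. The same holds for the robustness cost of a given feasible set.*

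**Proof** Let $G$ be a simple graph on $\{1,\dots,\nu\}$ with at least one edge, and let $2\le k\le\nu$. Let $\pi_1,\dots,\pi_k$ be the $k$ smallest primes above $2\nu$. They are among the first $3\nu$ primes, so they are $O(\nu\log\nu)$. Put $M=\pi_1\cdots\pi_k$, and write $\langle x\rangle_P=\operatorname{dist}(x,P\mathbb Z)$.

*Reading residues.* Fix a pair $i<j$. Dividing by the other primes one at a time gives a sequence $M=P_0,P_1,\dots,P_{k-2}=\pi_i\pi_j$. Put $f_0(\xi)=\xi$, and $f_h(\xi)=\langle\xi\rangle_{P_h}$ for $h\ge1$. For $1\le h\le k-2$, define

$$\Gamma_h^-=\Gamma\big(\Gamma_{h-1}^-,\Gamma_{h-1}^+,\ P_h\mathbb Z\cap[0,P_{h-1}],\ 0\big),$$

$$\Gamma_h^+=\Gamma\big(\Gamma_{h-1}^-,\Gamma_{h-1}^+,\ (\tfrac12P_h+P_h\mathbb Z)\cap[0,P_{h-1}],\ \tfrac12P_h\big).$$

Since $f_{h-1}(\xi)\equiv\pm\xi\pmod{P_h}$, we have

$$f_h=\operatorname{dist}(f_{h-1},P_h\mathbb Z)=\tfrac12P_h-\operatorname{dist}\big(f_{h-1},\tfrac12P_h+P_h\mathbb Z\big).$$

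Restricting the two sets to $[0,P_{h-1}]$ can only increase these distances. It leaves them unchanged for $\xi\in[0,M]$, because then $f_{h-1}(\xi)\in[0,P_{h-1}]$. By Lemma 6 and induction, $\Gamma_h^\pm$ realizes $\pm f_h$.

*Testing edges.* Let $S_{ij}$ be the set of integers $s\in[0,\pi_i\pi_j]$ such that $\langle s\rangle_{\pi_i}$ and $\langle s\rangle_{\pi_j}$ are adjacent vertices of $G$. It is nonempty by the Chinese remainder theorem. The *test gadget* $\Gamma(\Gamma_{k-2}^-,\Gamma_{k-2}^+,S_{ij},0)$ has height $k-1$ and realizes $-\Delta_{ij}$, where $\Delta_{ij}(\xi)=\operatorname{dist}(f_{k-2}(\xi),S_{ij})$. Put $\Delta=\max_{i<j}\Delta_{ij}$.

If $x_1,\dots,x_k$ is a clique, choose an integer $\xi\in[0,M]$ with $\xi\equiv x_i\pmod{\pi_i}$ for all $i$. Since $\pi_i>2\nu$, we have $\langle\xi\rangle_{\pi_i}=x_i$, and so $\Delta(\xi)=0$.

Conversely, suppose that $\Delta(\xi)<\frac12$ for some $\xi\ge0$. Then $\xi$ is at distance less than $\frac12$ from a unique integer $\xi_0\ge0$. For each pair, $f_{k-2}$ is 1-Lipschitz and maps integers to integers, so $f_{k-2}(\xi_0)\in S_{ij}$. The numbers $\langle\xi_0\rangle_{\pi_i}$ then form a clique. Thus $\Delta\ge\frac12$ everywhere if $G$ has no clique of size $k$.

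*The instance.* Join the roots of all test gadgets to a new node $o$ of demand 1 by links of length $L$. Join $o$ by a link to a new node $v$ of demand $1/k$. Count $\{o\}$ and $\{v\}$ as blocks. Let $b$ be the number of blocks and $\tau$ the number of terminals.

Attach $b$ *extra terminals* to one existing terminal, by edges with the interval $[0,1]$. Give the link $ov$ the length $L'=kH_0$, where $H_0$ is the sum of the upper lengths of all other edges. Put

$$p=b+\tau,\qquad R=\frac{L'+(k+1)L+2M}{k},$$

and give every terminal the demand $\Omega=2R+7M$. Let $J$ be the set of all $p$ terminals. As the demands are certain, we identify a scenario with its length vector.

*The cost of $J$.* Every node other than $v$ has weighted distance at most $H_0=L'/k$ to $J$. Hence, for every $t$,

$$Z(t,J)=t(v,J)/k\le R+6M.\tag{11}$$

If $t$ is $r$-covered, Definition 5 gives

$$Z(t,J)\le R+r-\Delta(\xi)/k.\tag{12}$$

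For each $\xi\in[0,M]$, some $r$-covered $t$ attains equality in (12). We may give the edges of the extra terminals length 0 in this $t$. One center per block and one per original terminal then show that $Z^*(t)\le r$. So $RC(J)\ge R$ if $G$ has a clique of size $k$.

For the upper bound, take any $t$ and let $r=Z^*(t)$. If $r\ge7M$, the regret is at most $R-M$ by (11). If $r<7M$, every node is at distance less than $7kM=L-M$ from a center of an optimal solution, so no node is served across a link. Deleting the links leaves exactly $p$ components, and each must therefore contain exactly one center. Thus $t$ is $r$-covered, and the regret is at most $R-\Delta(\xi)/k$ by (12).

Consequently, $RC(J)=R$ if $G$ has a clique of size $k$, and $RC(J)\le R-\frac1{2k}$ otherwise.

*Optimality of $J$.* Any other feasible set $J'$ misses a terminal. Every edge has length at least 1 under $t^+$, so $Z(t^+,J')\ge\Omega$. By (11), $Z^*(t^+)\le R+6M$. Hence $RC(J')\ge R+M$, and $RC^*=RC(J)$.

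*Size.* A test gadget has $2^k-1$ blocks and $2^{k-1}$ terminals. So $p$ depends only on $k$, and $2^k\le p\le k^22^k$. Each block has $\nu^{O(1)}$ nodes, and all numbers have $O(k\log\nu)$ bits. The instance is therefore built in time $2^{O(k)}\nu^{O(1)}$, which proves W[1]-hardness. An algorithm with running time $f(p)N^{o(\log p)}$ would solve the clique problem in time $f'(k)\nu^{o(k)}$ for a computable $f'$. □

**Corollary 1** *Under ETH, the decision version of $(RPCP_T)$ with every node a site is neither polynomial nor NP-hard.*

**Proof** The first claim follows from Theorem 4. If the problem were NP-hard, Theorem 2 would solve 3-SAT with $s$ variables in time $2^{O(\log^2s)}$. □

Theorem 4 also shows that the scenario reduction of [Duran-Mateluna et al., 2023] has no polynomial analogue for edge intervals, even on trees, unless FPT = W[1]. Indeed, $Z^*(w)$ is computable in polynomial time on a tree. Any polynomial-time procedure that lists scenarios including a worst one for $J$ would thus compute $RC(J)$.

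### 4.3 Prescribed sites

**Theorem 5** *When the set of sites $U$ is part of the input, $(RPCP_T)$ is strongly NP-hard, even if all demands are certain.*

**Proof** We reduce from set cover ([Karp, 1972]). Given sets $C_1,\dots,C_\mu\subseteq\{0,\dots,M-1\}$ and an integer $1\le\kappa\le\mu$, the question is whether $\kappa$ of the sets cover all $M$ elements.

*The instance.* Take $k=2$. Put $S_0=\{0,\dots,M-1\}$, and $S_i=\{0,\dots,M\}\setminus C_i$ for $i\ge1$. For $0\le i\le\mu$, gadget $i$ is $\Gamma(\Gamma_0^-,\Gamma_0^+,S_i,0)$, which realizes $-\operatorname{dist}(\xi,S_i)$. For $i\ge1$, the terminal of its copy of $\Gamma_0^+$ is *optional* and has demand 0. The other $\tau$ terminals are *mandatory*.

Assemble these gadgets with $o$ and $v$ as in Theorem 4, but attach only $b-\kappa$ extra terminals to a mandatory terminal. These are also mandatory. Define $H_0$, $L'$, $R$, $\Omega$ and $p=b+\tau$ as before. The $p-\kappa$ mandatory terminals have demand $\Omega$.

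Finally, attach to each block node $\kappa+1$ *auxiliary leaves* of demand 0, by edges with the interval $[0,L'+H_0]$. The sites are the terminals and the auxiliary leaves. All numbers are polynomially bounded multiples of $\frac12$. Because of gadget 0, (11) holds for every set of terminals that contains the mandatory ones.

*Case 1: a cover $I$ of size $\kappa$ exists.* Let $J$ contain the mandatory terminals and the optional terminals indexed by $I$. Take any $t$ and let $r=Z^*(t)$. If $r\ge7M$, the regret is at most $R-M$.

Otherwise, deleting the links leaves $p$ components with positive demand, and each contains exactly one center of an optimal solution. Moving a center from an auxiliary leaf to its neighbor increases no distance to a block node, so $t$ is $r$-covered. The regret is then at most

$$R-\tfrac12\max_{i\in I\cup\{0\}}\operatorname{dist}(\xi,S_i).$$

No integer belongs to all of these sets $S_i$, so the maximum is at least $\frac12$. Hence $RC^*\le R-\frac14$.

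*Case 2: no such cover exists.* Let $J$ be feasible. If $J$ misses a mandatory terminal, then $RC(J)\ge R+M$ as before. Otherwise $J$ has at most $\kappa$ other sites. Let $I$ index its optional terminals, choose an element $\xi$ that $I$ does not cover, and let $r=2M+\xi$.

Use the lengths from the proof of Lemma 6, with $s=\xi$ in gadget $i$ for $i\in I\cup\{0\}$, and $s=M$ in the other gadgets. In those other gadgets, the optional terminal is not in $J$, and the first term of the minimum in (10) is $M-\xi>0$. So every terminal in $J$ is at distance at least $2(R+r)$ from $v$.

In each block, the covering node has an auxiliary leaf outside $J$. Give the edge of one such leaf length 0, and give all other auxiliary edges their upper length. The auxiliary leaves in $J$ are then no closer to $v$ than the terminals. Give the edges of the extra terminals length 0. The $b$ chosen leaves and the $\tau$ original mandatory terminals show that $Z^*(t)\le r$, while $Z(t,J)\ge R+r$. Hence $RC^*\ge R$. □

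## 5 Conclusions

We studied the two-stage minmax regret vertex $p$-center problem on trees with interval demands and edge lengths. When every node is a site, the centers can be chosen greedily once the regret can be evaluated, and the worst case for a fixed radius is found in polynomial time. The remaining difficulty is the choice of one number, the radius in hindsight. It suffices to examine $n^{O(\log 2p)}$ ranges of this number, and under ETH no algorithm achieves an exponent of smaller order. With prescribed sites, the problem is strongly NP-hard.

Our lower bounds use unequal demands, so we do not know whether the case of unit demands is polynomial. We have not treated centers in the interior of edges. The polynomial factors in our algorithms were not optimized, and a faster version of Lemma 4 would be needed to make the approximation scheme practical.
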